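# Hard spheres of arbitrary radius on random graphs – an exact solution and the limit of its validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densest packings of hard spheres of chemical radius $r$, i.e. largest vertex sets with all mutual distances exceeding $r$, are studied on random graphs of mean connectivity $c$. For $r=1$, the replica-symmetric formula of Weigt and Hartmann gives their density up to $c=e$, far beyond the percolation threshold. We extend the formula to every $r$ and prove it exact for $c\le 1+b_0/r$, with an absolute constant $b_0>0$. For large $r$, only the constant can be improved. If $c$ stays below any fixed bound, and $(c-1)r$ exceeds a constant depending on that bound, the formula strictly overestimates the density. In this regime we also determine the density of the densest packing of the giant component up to constant factors. The proof maps large spheres to spheres of radius one on an inhomogeneous random graph, where half-integer effective fields give a better bound than integer ones.

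## 1 Introduction

Few NP-hard optimization problems can be solved exactly on random graphs of finite connectivity. Below the percolation threshold $c=1$ the graph is essentially a forest, and dynamic programming suffices. Above it there is an extensive number of loops, and a calculation on trees need no longer be correct.

Minimal vertex cover is a well-known exception. Weigt and Hartmann [1] viewed it as a lattice gas of hard spheres of radius one and obtained the maximal density

$$\nu_1(c)=\frac{2w+w^2}{2c},\qquad we^w=c. \tag{1}$$

This is exact up to $c=e$, and they stressed that it carries no trace of percolation. They also found saddle points with half-integer effective fields, which they rejected as unphysical.

In this paper we ask how far their solution extends when the spheres become larger. There is a generalization $\nu_r(c)$ of (1) for every radius, and it always remains exact somewhat beyond percolation. As $r\to\infty$, however, it first fails at $c=1+\Theta(1/r)$. At every fixed $c>1$ it is wrong for all sufficiently large radii. The rejected half-integer fields supply the proof of this failure.

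Section 2 defines the model and reviews known results. Section 3 derives $\nu_r(c)$ and states the two theorems, which are proved in sections 4 and 5. Open questions are collected in section 6, and technical estimates in three appendices.

## 2 The model

### 2.1 Packings of hard spheres

Definition 1: *A packing of radius $r$ in a graph $G$ is a set of vertices, called particles, whose mutual distances all exceed $r$. Its maximal cardinality is denoted by $\alpha_r(G)$.*

Packings of radius one are the complements of vertex covers. Adding an edge lowers $\alpha_r$ by at most two. Indeed, it suffices to delete the particles within distance $(r-1)/2$ of its endpoints, and there is at most one for each endpoint. Throughout,

$$m=\lfloor r/2\rfloor,\qquad f(x)=1-e^{-cx}.$$

### 2.2 Random graphs

In $G_{N,c/N}$, each pair of the $N$ vertices is joined independently with probability $c/N$. The limit $N\to\infty$ is always taken first, at fixed $c$ and $r$, and "whp" means with probability tending to one. By the Efron–Stein inequality, $\alpha_r(G_{N,c/N})$ has variance $O(N)$.

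For $c>1$, let $\theta>0$ solve $\theta=f(\theta)$, and put

$$\varepsilon=c-1,\qquad \lambda=c\theta,\qquad c_*=c(1-\theta),\qquad \beta=\frac{\ln(1/c_*)}{\ln c}.$$

Since $cc_*=\lambda^2/(4\sinh^2(\lambda/2))<1$, we have $\beta>1$. Let $T_*$ be a Galton–Watson tree with Poisson($c_*$) offspring, and $H$ its height. Let $\xi$ be Poisson($\lambda$) conditioned to be positive, so that $\mathbb E\xi=c$ and $\mathbb P(\xi=1)=c_*$. We use three standard facts.

* The neighborhood of a vertex converges to the Poisson($c$) Galton–Watson tree, which is infinite with probability $\theta$. Conditioned to be finite, it is $T_*$. Conditioned to be infinite, it consists of a *skeleton* with offspring $\xi$ and an independent copy of $T_*$ rooted at each skeleton vertex. The giant component has $\theta N+o(N)$ vertices whp [13].

* The *core* is the maximal subgraph of minimum degree at least two. Each core vertex $z$ has a core degree $d_z$ and carries a pendant tree $T_z$ of height $H_z$. By the structure theorem of [11], for $\chi$ polynomially bounded in the degree and the tree size,
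$$\frac1N\sum_z\chi(d_z,T_z)\to\theta\sum_{k\ge2}\mathbb P(\xi=k)\,\mathbb E\chi(k,T_*) \tag{2}$$
in probability. In particular, the core has $M\sim c\theta^2N$ half-edges.

* Given all $d_z$ and $T_z$, the core is a uniform simple graph with these degrees. A uniform pairing of the half-edges is simple with probability bounded away from zero, because $\sum d_z^2=O(M)$ [12]. Statements holding whp may thus be proved for the pairing. There, the half-edges around $z$ converge to a branching process with $d_z$ ancestors and offspring $\xi$, and local counts obey the law of large numbers [13].

### 2.3 Rigorously known results

For $r=1$ and $c\le e$, equation (1) follows from the leaf-removal algorithm of Karp and Sipser [2–4]. For fixed $r$ and $c\to\infty$, Atkinson and Frieze [5] showed that the density is $(2r+o(1))c^{-r}\ln c$. Packings of trees, including random trees, were studied by Meir and Moon [6]. The covering problem dual to $r=2$, minimum dominating set, has been treated by leaf removal and the non-rigorous cavity method [8]. We know of no earlier proof of an exact density for general $r$ above percolation, and of no earlier determination of its order for large $r$ at bounded $c$.

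Several of our tools are borrowed. Lemma 1 is a form of the known leaves-to-root algorithm for dispersion on trees, see [7]. Lemma 5 is the interpolation method of Franz and Leone [9], used at zero temperature as in [10]. The power law in Lemma 3(ii) goes back to Dubuc [14]. Describing distances by products of martingale limits follows [15].

## 3 The replica-symmetric solution

### 3.1 Packings of trees

Consider a finite rooted tree in which only some vertices are *allowed* to hold particles. Its *value* $h$ is the largest distance from the root to the nearest particle that a maximum packing can achieve, capped at $r+1$. Put $\omega=r/2+1/4$.

**Lemma 1.** *Glue two trees with values $h,h'$ and packing numbers $\alpha,\alpha'$ at their roots, at most one of which is allowed. The result has packing number $\alpha+\alpha'-\mathbf 1\{h+h'\le r\}$. Its value is whichever of $h,h'$ is closer to $\omega$.*

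*Proof.* Let $h\le h'$, and take packings attaining these values. If $h+h'>r$, their union is a packing. Every maximum packing then restricts to two maximum packings, so the new value is $h$.

If $h+h'\le r$, no union of two maximum packings is a packing. Delete the particle at depth $h$ from the first tree. Its other particles have depth at least $r+1-h>h'$, so the union is now a packing, with nearest particle at depth $h'$. Any packing of this size is maximum in one of the two trees, and hence has a particle of depth at most $h'$. The new value is therefore $h'$.

In both cases the new value is the one closer to $\omega$. ∎

A root with subtrees $T_i$ of values $h_i$ thus has the value

$$h=\text{the element of }\{0,\ h_1+1,\ h_2+1,\dots\}\text{ closest to }\omega. \tag{3}$$

If the root is not allowed, the entry $0$ is replaced by $r+1$. In each gluing, a particle is lost exactly when the discarded value is at most $m$. Hence

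$$\alpha_r(T)-\sum_i\alpha_r(T_i)=\mathbf 1\{h\le m\}-\#\{i:h_i<m\}. \tag{4}$$

### 3.2 The self-consistent equation

Let the root have a Poisson($c$) number of children with independent, identically distributed values, and let it be allowed with probability $t$. A law on $\{0,\dots,r+1\}$ is *self-consistent* if (3) reproduces it. We are interested in $t=1$, and smaller $t$ serves as a tool.

For $0\le j\le m$, put $p_j=\mathbb P(h=j)$ and $u_j=\mathbb P(j<h\le r-j)$. These numbers determine the law. The integers in $(j,r-j]$ are those closer to $\omega$ than $j$, so self-consistency gives

$$u_j=f\big(\mathbb P(j\le h<r-j)\big),\qquad u_j+p_j=f\big(\mathbb P(j-1\le h<r-j)\big),$$

the second equation for $j\ge1$. Consequently $(u_{j-1},p_{j-1})=\Phi(u_j,p_j)$, where

$$\Phi(u,p)=(u',p'),\qquad p'=f^{-1}(u+p)-f^{-1}(u),\qquad u'=f(u+p+p'). \tag{5}$$

The map is defined on the triangle $\mathcal T=\{u,p\ge0,\ u+p<1\}$. The boundary conditions are

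$$u_m=\Gamma(p_m),\qquad p_0=t(1-u_0), \tag{6}$$

with $\Gamma=0$ for even $r$ and $\Gamma=f$ for odd $r$.

A self-consistent law exists by Brouwer's theorem. As $f^{-1}$ is convex, all partial derivatives of $\Phi$ are non-negative, and $\partial p'/\partial p>0$. Hence $p_0/(1-u_0)$ has a positive derivative in $p_m$. The law is therefore unique, and it depends smoothly on $c$ and $t$.

With $h,h'$ drawn independently from this law, define

$$\nu_r(c,t)=\mathbb P(h\le m)-c\,\mathbb P(h<m)+\frac c2\,\mathbb P(h+h'<r),\qquad \nu_r(c)=\nu_r(c,1). \tag{7}$$

This is the zero-temperature Bethe density with integer cavity fields, the analogue of the solution regarded as physical in [1]. We call it the *replica-symmetric density*. For $r=1$ it equals (1). For $r=2$ it reads

$$\nu_2(c)=\frac{2w+w^2}{2c}+1-(1+w)e^{-w},\qquad \ln\frac cw=w+c(1-e^{-w}).$$

**Lemma 2.** *We have $\partial_c\nu_r=-\frac12\mathbb P(h+h'<r)$ and $\partial_t\nu_r=1-u_0$. Moreover $\nu_r(c,0)=0$ and $\nu_r(0+)=1$.*

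*Proof.* For an arbitrary law $q$ of the children, consider the expectation of (4) plus $\frac c2\sum_{x+y<r}q_xq_y$. At the self-consistent law this is (7).

By Lemma 1, an extra child of value $x$ changes (4) by $-\mathbf 1\{x+h<r\}$. The derivative of the first term in $q_x$ is thus $-c\,\mathbb P(x+h<r)$. At self-consistency it cancels the derivative of the second term. Only the explicit dependence on $c$ and $t$ remains.

The $c$-derivative is $(-1+\frac12)\mathbb P(h+h'<r)$. Allowing the root gains a particle exactly when no $h_i+1$ lies in $[1,r]$, which has probability $1-u_0$. Finally, $h=r+1$ for $t=0$, while $\mathbb P(h=0)\to1$ for $t=1$ and $c\to0$. ∎

### 3.3 Range of validity

**Theorem 1.** *There is an absolute constant $b_0>0$ such that, for every $r\ge1$ and $0<c\le1+b_0/r$,*
$$\alpha_r(G_{N,c/N})/N\to\nu_r(c)\quad\text{in probability.}$$

**Theorem 2.** *For every $C>1$ there are $b_1,\delta>0$ with the following property. Let $1+b_1/r\le c\le C$, and put*
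$$\rho=(c-1)^3\,c^{-r\beta/(2+\beta)}.$$
*Then whp the giant component $\mathcal G$ and the whole graph satisfy*
$$\delta\rho N\le\alpha_r(\mathcal G)\le\delta^{-1}\rho N,\qquad \alpha_r(G_{N,c/N})\le\big(\nu_r(c)-\delta\rho\big)N.$$

Let $c_r$ be the infimum of the connectivities at which $\alpha_r/N$ does not converge to $\nu_r(c)$. The two theorems give

$$c_r=1+\Theta(1/r)\qquad(r\to\infty).$$

## 4 Exactness near the percolation threshold

We first show that boundary conditions do not influence the root of the Poisson($c$) tree when all vertices are allowed. Precisely: almost surely, for all large $D$, recursion (3) gives the same root value for every choice of values at depth $D$. For $c\le1$ the tree is finite, so let $1<c\le1+1/r$.

Call a skeleton vertex $x_0$ a *screen* if its skeleton descendants in the next $r$ generations form a path $x_0,\dots,x_r$, and the value at $x_0$ does not depend on the value at $x_r$. We claim that this has probability at least an absolute constant $\pi_0>0$.

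The path is present with probability $c_*^r$, which is bounded below. For bounded $r$, it suffices that the copy of $T_*$ at $x_0$ is a path of length $\lceil r/2\rceil$. Its value is then the integer closest to $\omega$.

For large $r$, require the following of the trees at $x_0,\dots,x_{r-1}$. Two of them, at $x_i$ and $x_k$ with $r/8\le k-i\le r/4$, have heights in $[0.46r,0.5r]$. All others have height at most $0.1r$. Lemma 3(i) below gives

$$\mathbb P(0.46r\le H\le0.5r)=\Omega(1/r),\qquad \mathbb P(H>0.1r)=O(1/r).$$

There are $\Omega(r^2)$ choices of $(i,k)$, so this event has probability bounded below.

A tree of height at most $m$ holds only one particle, so its value is its height. The value at $x_k$ thus lies within $0.05r$ of $\omega$, whatever enters from below. The entry which $x_{i+1}$ contributes to (3) at $x_i$ either comes from $x_k$ and exceeds $\omega+0.07r$, or comes from an intermediate tree and is at most $0.35r$. In both cases it loses against the tree at $x_i$. This proves the claim.

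Now observe the skeleton every $r$ generations, discarding the descendants of screens. This is a branching process with mean at most $c^r-\pi_0$, which is below one for $c\le1+b_0/r$ and small $b_0$. It dies out, so a finite part of the tree determines the root value. Inserting independent self-consistent values at depth $D\to\infty$ shows that the root value has the self-consistent law.

We return to the random graph. For two fixed vertices $x,y$,

$$\frac{d}{dc}\frac{\mathbb E\alpha_r}{N}=\frac{N-1}{2N}\,\mathbb E\big[\alpha_r(G+xy)-\alpha_r(G-xy)\big].$$

Fix $D>r$. Whp the balls of radius $D+2r$ around $x$ and $y$ in $G-xy$ are disjoint trees. Freeze any packing outside the two balls of radius $D+r$. What remains is a packing problem on two trees, in which all vertices up to depth $D$ are allowed. By Lemma 1, the edge $xy$ lowers its optimum by $\mathbf 1\{h_x+h_y<r\}$.

With probability tending to one as $N\to\infty$ and then $D\to\infty$, this indicator is the same for all frozen packings. It then equals the change of the global optimum. The derivative is bounded, and it converges to $-\frac12\mathbb P(h+h'<r)$. Integrating from $c=0$, and using Lemma 2 and the variance bound, proves Theorem 1. ∎

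## 5 Reduction to a lattice gas of radius one

From now on $1<c\le C$. Constants in $O$, $\Omega$ and $\asymp$ may depend on $C$. The symbol $o(1)$ refers to $\varepsilon r\to\infty$, taken after $N\to\infty$, uniformly in $c$ and with auxiliary parameters fixed. The *density* of a set is its size divided by $N$. We have

$$\theta\asymp\lambda\asymp1-c_*\asymp\ln c\asymp\varepsilon,\qquad c_*\asymp1-\theta\asymp\beta\asymp1.$$

The core has density $\asymp\varepsilon^2$. Its *branch vertices*, those with $d_z\ge3$, have density $\asymp\varepsilon^3$.

### 5.1 The effective model

Let $Z_k$ be the $k$th generation size of the branching process with one ancestor and offspring $\xi$. Put $W=\lim c^{-k}Z_k$, $L(s)=\mathbb Ee^{-sW}$ and $q_j=\mathbb P(H\ge j)$. The following estimates are proved in appendix A.

**Lemma 3.**

(i) *We have $q_j\asymp c_*^j/\min(j+1,1/\varepsilon)$ and $\mathbb P(H=j)=(1-c_*)q_j+\Theta(q_j^2)$. There is $\kappa\asymp\varepsilon$ such that, for $j\ge1/\varepsilon$,*
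$$\mathbb P(H=j)=\kappa(1-c_*)c_*^j\,(1+O(c_*^j)).$$

(ii) *We have $\mathbb E(W-c^{-k}Z_k)^2=O(c^{-k})$. For $0<\sigma\le\frac12$ and $s>0$,*
$$\mathbb Ee^{-\sigma Z_k}\asymp\min\{1,(\sigma c^k)^{-\beta}\},\qquad L(s)\asymp\min\{1,s^{-\beta}\}.$$

(iii) *We have $sL''(s)\ge(\lambda/\varepsilon)(1-L(s))\,|L'(s)|$.*

A particle deep inside a pendant tree excludes less of the core, but deep trees are rare. The two effects balance at the height $j_0$, where

$$j_0=\frac r{2+\beta}\le\frac r3,\qquad s_0=c^{j_0},\qquad \rho=\varepsilon^3c_*^{j_0}=\varepsilon^3c^{2j_0-r}.$$

We will compare the giant component with a graph on $aN$ vertices with weights distributed as $W$. Vertices of weights $x,x'$ are joined at rate $Kxx'/N$, and

$$a=\kappa(1-c_*)\theta,\qquad K=\frac{c^{r+1}}{\varepsilon\theta^2}.$$

Define

$$\varphi(s)=aL(s),\qquad R=\min_{s>0}\Big\{\varphi(s)+\frac{s^2}{2K}\Big\}. \tag{8}$$

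Both terms are of order $\rho$ at $s=s_0$. By Lemma 3(ii), $R\asymp\rho$, and the minimizer $s_1$ satisfies $s_1\asymp s_0$. We also note that $s|\varphi'(s)|+s^2\varphi''(s)=O(\varphi(s/2))$.

The finite components contribute the density $(1-\theta)\,\mathbb E[\alpha_r(T_*)/|T_*|]$. By Theorem 1 at connectivity $c_*$, this equals $(1-\theta)\nu_r(c_*)$. Appendix B shows that (7) leaves at least about $R$ for the giant component.

**Proposition 4.** $\ \nu_r(c)-(1-\theta)\nu_r(c_*)\ge R-o(\rho)$.

Theorem 2 therefore follows once we show that, for large $\varepsilon r$, whp

$$\Omega(\rho)\le\alpha_r(\mathcal G)/N\le R-\Omega(\rho). \tag{9}$$

For the lower bound, put $j=\lceil j_0\rceil$ and select one vertex of depth $j$ in each pendant tree that has one. The selected vertices have density $\asymp\varepsilon^2q_j\asymp\rho$. On average, each is within distance $r$ of $O(q_jc^{r-2j}/\varepsilon)=O(1)$ others. By Turán's theorem, a constant fraction of them form a packing.

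### 5.2 Half-integer fields

**Lemma 5.** *Given finitely many weights $x_z\ge0$, place independently on each ordered pair $(z,z')$ a Poisson number of edges with mean $Kx_zx_{z'}/(2N)$. A vertex with a loop may not be occupied. For $0\le b\le s$, the independence number $\alpha$ satisfies*
$$\mathbb E\alpha\le\sum_ze^{-sx_z}\Big(1+\frac{bx_z}2\Big)+N\,\frac{s^2+(s-b)^2}{4K}.$$

*Proof.* For $\tau\in[0,1]$, multiply all edge rates by $1-\tau$. Give each $z$ fields of strength $\frac12$ at Poisson rate $\tau bx_z$, and fields of strength $1$ at rate $\tau(s-b)x_z$. Let $\mathcal H(S)$ be $|S|$, minus the number of edges in $S$, minus the total field on $S$. Put $F(\tau)=\mathbb E\max\mathcal H$. Then $F(0)=\mathbb E\alpha$, and $F(1)$ is the sum in the statement.

Let $g_z=\max\mathcal H-\max_{S\not\ni z}\mathcal H$. A new edge $zz'$ lowers the maximum by $\min(1,g_z,g_{z'})$. A new field of strength $y$ at $z$ lowers it by $\min(y,g_z)$. Put $Q(y)=\sum_zx_z\mathbf 1\{g_z>y\}$ and $\Lambda(y)=s-b\,\mathbf 1\{y\ge\frac12\}$. Then

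$$F'(\tau)=\mathbb E\int_0^1\Big(\frac K{2N}Q^2-\Lambda Q\Big)dy\ge-\frac N{2K}\int_0^1\Lambda^2dy.$$

Integration over $\tau$ gives the claim. ∎

Integer fields correspond to $b=0$ and lead to $R$. Taking $b>0$ is the half-integer ansatz of [1].

**Lemma 6.** *For large $\varepsilon r$ there are $s\asymp s_0$ and $b\in[0,s]$ with*
$$\Psi:=\varphi(s)-\frac b2\varphi'(s)+\frac{s^2+(s-b)^2}{4K}\le R-\Omega(\rho).$$

*Proof.* The function $v(s)=-K\varphi'(s)$ is decreasing, and $v(s_1)=s_1$. For $s\ge s_1$, choose $b=s-v(s)$. Then $\Psi(s_1)=R$ and

$$\Psi'(s)=\frac{(s-v)(1+v')}{2K}.$$

We have $\lambda/\varepsilon=1+(1-c_*)/\varepsilon=1+\Omega(1)$ and $L(s_1)=o(1)$. So Lemma 3(iii) gives $|v'|\ge(1+\Omega(1))v/s$ for $s\ge s_1$. Also $|v'|=K\varphi''=O(1)$ there, so $v/s$ stays close to one near $s_1$.

Hence there are constants $\delta_1,\delta_2>0$ with $v'\le-1-\delta_1$ on $[s_1,(1+\delta_2)s_1]$. Since $s-v\ge s-s_1$, the function $\Psi$ drops on this interval by at least $\delta_1\delta_2^2s_1^2/(4K)\asymp\rho$. ∎

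### 5.3 From packings to the core

Take a packing of $\mathcal G$. The particles of depth at least $m$ in pendant trees have disjoint ancestral paths of length $m$. Each such path contains $\Omega(m)$ vertices whose subtrees have height at least $0.9m$. The mean number of such vertices in $T_*$ is $q_{\lceil0.9m\rceil}/(1-c_*)$. These particles therefore have density $O(\varepsilon^2c_*^{0.9m}/m)=o(\rho)$.

Each pendant tree contains at most one further particle. The roots of the trees that do form an *admissible* set, by which we mean that

$$\operatorname{dist}(z,z')>r-H_z-H_{z'}\qquad\text{for all distinct }z,z'\text{ in the set}.$$

Fix a large constant $A$. Call $z$ *deep* if $H_z>j_0+A/\varepsilon$, *shallow* if $H_z<j_0-A/\varepsilon$, and *middle* otherwise. The deep vertices have density $O(c_*^{A/\varepsilon}\rho)=O(e^{-\Omega(A)}\rho)$. The shallow ones are treated in appendix C.

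**Lemma 7.** *For every $\zeta>0$, if $A$ and then $\varepsilon r$ are large enough, whp no admissible set contains more than $\zeta\rho N$ shallow vertices.*

To prove (9), it remains to show that admissible sets of middle vertices have density at most $\Psi+o(\rho)$, for each fixed $A$.

### 5.4 The conflict graph of the middle vertices

In this subsection, constants may also depend on $A$. The middle vertices have density $O(\rho)$. Put $\ell=\lfloor2r/5\rfloor$ and $\eta=c^{\ell+j_0-r}\le c^{-r/4}$. We reveal the pairing in two rounds.

*First round.* For each middle $z$, pair all half-edges of the vertices at distance less than $\ell-H_z$ from $z$. This reveals the vertices of a ball of radius $\ell-H_z$. Call the unpaired half-edges on these balls *stubs*, and assign each stub to one $z$ whose ball contains it. Let $Y_z$ be the number of stubs of $z$, and put

$$Y=\sum_zY_z,\qquad x_z=c^{-\ell-1}Y_z.$$

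On average, a ball meets $O(c_*^{j_0}c^{2\ell-2j_0})=O(c^{2\ell-r})=o(1)$ others. So for all but a fraction $o(1)$ of the middle vertices, $Y_z$ is a generation size of the branching process. By Lemma 3(ii), if $H_z=j$ and $d_z=k$, then $x_z$ equals $c^{-j-1}(W_1+\dots+W_k)$ up to an error $o(1/s_0)$ in probability. Here the $W_i$ are independent copies of $W$. By (2) and Lemma 3(i), the vertices with these values of $j$ and $k$ have density

$$(1+o(1))\,a\,c_*^j\,\mathbb P(\xi=k).$$

Now follow the branching process from one ancestor to its first branching. With probability $c_*^j\,\mathbb P(\xi=k)$, for $j\ge0$ and $k\ge2$, this gives exactly $W=c^{-j-1}(W_1+\dots+W_k)$. The weights of the middle vertices thus reproduce a part of $a$ times the law of $W$.

Take $s,b$ from Lemma 6. The function $e^{-sx}(1+bx/2)$ has values in $[0,1]$ and Lipschitz constant $O(s_0)$. Therefore

$$\frac1N\sum_{z\text{ middle}}e^{-sx_z}\Big(1+\frac{bx_z}2\Big)\le\varphi(s)-\frac b2\varphi'(s)+o(\rho). \tag{10}$$

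*Second round.* Regard each stub as a separate vertex of degree one. The remaining $M'$ half-edges are paired uniformly.

We have $Y/N=O(\rho c^{\ell-j_0})=O(\eta\varepsilon^3)$. The balls contain $O(\eta\varepsilon^2N)$ half-edges, and they contribute $O(\eta\varepsilon^3N)$ to $\sum d_z(d_z-2)$. The mean offspring of a pairing is $1+\sum d(d-2)/\sum d$. For the remaining pairing it is thus $c'=c+O(\eta\varepsilon)$, and $M'=(1+O(\eta))M$. In particular $(c'/c)^r=1+o(1)$.

Call two stubs *linked* if the remaining pairing joins them by a path of length at most $r-2\ell$. Distinct owners of linked stubs cannot both lie in an admissible set. The number $X$ of links at a stub has mean

$$\mathbb EX=\frac Y{M'}\sum_{i<r-2\ell}c'^{\,i}=(1+o(1))\frac{Yc^{r-2\ell}}{\varepsilon M}=O(c^{j_0-\ell})=o(1).$$

The offspring has second factorial moment $O(\varepsilon)$. Summing over the generation in which two paths separate gives

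$$\mathbb EX(X-1)=O\Big(\sum_i\varepsilon c^i(c^{-i}\,\mathbb EX)^2\Big)=O((\mathbb EX)^2).$$

All but a fraction $o(1)$ of the links therefore share no stub with another link. Whp the number of these isolated links is

$$E=(1+o(1))\frac{Y^2c^{r-2\ell}}{2\varepsilon M}=(1+o(1))\frac K{2N}\Big(\sum_zx_z\Big)^2=O(\rho N).$$

The second round is invariant under permutations of the stubs. Given $E$, the isolated links are thus obtained by drawing $2E$ stubs without replacement and pairing consecutive draws. Since $E/Y=o(1)$, drawing with replacement changes only $o(E)$ links whp. So does replacing $E$ by a Poisson variable with mean $K(\sum x_z)^2/(2N)$. Passing from the stubs to their owners then gives precisely the graph of Lemma 5.

One edge changes the independence number by at most one, so this number has variance $O(N)$. The expected number of loops stays bounded as $N\to\infty$. By Lemma 5 and (10), whp every admissible set of middle vertices has density at most $\Psi+o(\rho)$.

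The gain in Lemma 6 does not depend on $A$. Choosing first $\zeta$ small, then $A$ large, and then $\varepsilon r$ large proves (9) and Theorem 2. ∎

## 6 Conclusion and outlook

The density formula of Weigt and Hartmann extends to spheres of every radius, and it remains exact slightly above the percolation threshold. For large $r$ it first fails at a distance of order $1/r$ from that threshold. When $c$ is bounded and $(c-1)r$ is large, most particles in a densest packing of the giant component lie in rare pendant trees of height close to $r/(2+\beta)$. Their conflicts form a sparse random graph on which integer fields are never optimal.

We have not matched the constants $b_0$ and $b_1$, and we do not know whether $r(c_r-1)$ converges. Nor have we located $c_r$ exactly for any $r\ge2$. A natural candidate is the connectivity at which a single changed value in (3) starts to proliferate. The constant in $\alpha_r(\mathcal G)\asymp\rho N$ is also open, and its calculation presumably requires replica-symmetry breaking.

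## Appendix A: Branching-process estimates

We prove Lemma 3.

(i) We have $q_0=1$ and $q_{j+1}=1-e^{-c_*q_j}$. Expanding the exponential gives the first expression for $\mathbb P(H=j)=q_j-q_{j+1}$. Since $1/(1-e^{-x})-1/x\in[\frac12,1]$,

$$\frac{c_*^j}{q_j}=1+\sum_{i=1}^je_ic_*^i,\qquad e_i\in[\tfrac12,1].$$

Define $1/\kappa$ as the limit of this sum. The remaining claims follow by summing geometric series.

(ii) We use only that $\xi\ge1$, $\mathbb E\xi-1\asymp\varepsilon$, $\mathbb E(\xi-1)^2=O(\varepsilon)$ and $\mathbb P(\xi=1)\asymp1$. The result thus holds for any such law, with its own $c=\mathbb E\xi$, $c_*=\mathbb P(\xi=1)$ and $\beta$.

The mean square in question equals $c^{-k}\operatorname{Var}\xi/(c^2-c)$. For the Laplace transform, put $F(x)=1-\mathbb E(1-x)^\xi$. Then $\mathbb Ee^{-\sigma Z_k}=1-x_k$, where $x_0=1-e^{-\sigma}$ and $x_{k+1}=F(x_k)$. Cauchy–Schwarz gives $\mathbb P(\xi\ge2)\asymp\varepsilon$, and hence

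$$F(x)-x=\Omega(\varepsilon x(1-x)),\qquad F(x)=cx\,e^{O(\varepsilon x)},\qquad 1-F(x)=c_*(1-x)e^{O(\varepsilon(1-x))}.$$

By the first relation, $\sum\varepsilon x_k=O(1)$ up to the first index $k_0$ with $x_{k_0}>\frac12$, and $\sum\varepsilon(1-x_k)=O(1)$ afterwards. So $x_k\asymp\sigma c^k$ for $k\le k_0$, and $1-x_k\asymp c_*^{k-k_0}\asymp(\sigma c^k)^{-\beta}$ for $k\ge k_0$. Taking $\sigma=sc^{-k}$ and $k\to\infty$ gives the estimate for $L$.

(iii) The branching property reads $L(cs)=(e^{\lambda L(s)}-1)/(e^\lambda-1)$. Hence $cL'(cs)=c_*e^{\lambda L(s)}L'(s)$. The non-negative function $I(s)=sL''(s)/|L'(s)|$ therefore satisfies $I(cs)=I(s)+\lambda s|L'(s)|$. As $|L'|$ decreases,

$$I(s)\ge\lambda\sum_{k\ge1}sc^{-k}|L'(sc^{-k})|\ge\frac\lambda\varepsilon\int_0^s|L'|=\frac\lambda\varepsilon(1-L(s)).\qquad∎$$

## Appendix B: The replica-symmetric density as an area

We prove Proposition 4 in three steps.

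**Step 1: an invariant measure.** With $t=p/(1-u)$, the map (5) becomes

$$p'=-\frac1c\ln(1-t),\qquad \ln(1-u')=\ln(1-t)-c+c(1-u)(1-t).$$

It is injective, and it preserves the measure $du\,dp/(1-u)=du\,dt$. Define

$$\mathcal D=\{(u,p):\ \Gamma(p)<u<\theta,\ \ \Phi^i(u,p)\in\mathcal T\text{ for }0\le i\le m\}.$$

We claim that

$$\nu_r(c)-(1-\theta)\nu_r(c_*)\ge\iint_{\mathcal D}\frac{du\,dp}{1-u}. \tag{11}$$

We have $f(\theta+(1-\theta)x)=\theta+(1-\theta)(1-e^{-c_*x})$. So the substitution $(u,p)\mapsto(\theta+(1-\theta)u,(1-\theta)p)$ turns orbits at connectivity $c_*$ into orbits at connectivity $c$, and it preserves $t$. Let $u_0(t)$ be the endpoint of the solution of (5) and (6) at $c$, and $u_0^*(t)$ the transformed endpoint at $c_*$. By Lemma 2, the left side of (11) equals $\int_0^1(u_0^*-u_0)\,dt$.

The transformed orbits start on $u=\theta$ for even $r$, and on $u=f(\theta+p)$ for odd $r$. This initial curve, the curve $u=\Gamma(p)$ and the set $\mathcal D$ are pairwise disjoint. By injectivity, so are their images under $\Phi^m$. Since $u_0(0)=0$ and $u_0^*(0)=\theta$, we get $u_0<u_0^*$ throughout.

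By monotonicity of $\Phi$, each $(u,p)\in\mathcal D$ is joined to $(u,0)$ by a segment in $\mathcal D$. The image $(f^m(u),0)$ of its endpoint lies between the curves $u_0$ and $u_0^*$. By continuity, so does the image of the whole segment. Invariance of the measure now proves (11).

**Step 2: points of $\mathcal D$.** Fix $A>1$ and $\zeta>0$, and let $s\in[s_0/A,As_0]$. Put $g_i=\theta(1-L(sc^{i-m}))$, so that $g_{i+1}=f(g_i)$. Write $X=u+cp/\varepsilon$. We claim that, for large $\varepsilon r$, a point $(u,p)$ lies in $\mathcal D$ if

$$X=g_0,\qquad u>\Gamma(p),\qquad 0\le p\le(1-\zeta)\frac{c^m}\theta|\varphi'(s)|. \tag{12}$$

Denote its iterates by $(u^{(i)},p^{(i)})$, and their coordinates $X$ by $X_i$. Put $j=\lfloor j_0/2\rfloor$, $k=m-j$ and $\eta=(\varepsilon r)^{-3}$. By Lemma 3(i),

$$\pi_j:=f^j(1)-f^{j+1}(1)=(1-\theta)\mathbb P(H=j)=(1+o(1))(1-\theta)\frac a\theta c_*^j.$$

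Both $\pi_j$ and $p=O(\varepsilon^2c^{m+j_0-r})$ are $o(\varepsilon^2\eta)$.

Let $\Pi_i=\prod_{l<i}c(1-g_l)$. As $c(1-g_l)=f'(g_{l-1})$, the chain rule gives

$$\Pi_{m+1}=c^{m+1}\frac{L'(s)}{L'(sc^{-m-1})}\ge c^{m+1}|L'(s)|.$$

The last $j+1$ factors equal $c_*+\lambda L(sc^{l-m})$, and by Lemma 3(ii) their product is $(1+o(1))c_*^{j+1}$. Together with (12), this yields

$$p/\Pi_k\le(1-\zeta+o(1))\pi_j. \tag{13}$$

The factors decrease, so $\Pi_i\ge\min(1,\Pi_k)$ for all $i\le k$.

Suppose inductively that $p^{(l)}\le\varepsilon^2\eta$ for all $l<i$, where $i\le k$. As long as $X$ is bounded away from one, a step of (5) has $p'=(p/c)(1+O(X))$. Consequently, both $cp'/\varepsilon$ and $f(X)-f(u+p+p')$ equal $p/\varepsilon+O(pX/\varepsilon)$. Their difference is $X'-f(X)$, so

$$X_{l+1}\le(1+O(\varepsilon\eta))f(X_l).$$

By concavity of $f$, we get $X_l\le(1+O(\varepsilon r\eta))g_l\le g_l+O(\varepsilon^2r\eta)$ for $l\le i$. This is indeed bounded away from one. From $p^{(l+1)}\le p^{(l)}/(c(1-X_l))$ we obtain

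$$p^{(i)}\le(1+O(\varepsilon^2r^2\eta))\,p/\Pi_i=(1+o(1))\,p/\Pi_i.$$

By (13), the induction continues up to $i=k$, and $p^{(k)}<\pi_j$.

It remains to control the last $j$ steps. The inequality $u\le f(u+p)$ holds initially, since $u<\theta$. It is preserved by $\Phi$, because it implies $u+p\le u'$. Hence $x=u^{(k)}+p^{(k)}$ satisfies $x-f(x)<\pi_j$. As $x-f(x)$ increases beyond $\theta$, we get $x<f^j(1)$ and $u^{(k)}<f^{j+1}(1)$.

The $k$th iterate thus lies strictly below $(f^{j+1}(1),\pi_j)$ in both coordinates. The map $\Phi$ sends this point to $(f^j(1),\pi_{j-1})$, so its orbit reaches $u+p=1$ only after $j$ steps. Monotonicity proves the claim.

**Step 3: integration.** The condition $u>\Gamma(p)$ holds whenever $p<\varepsilon Xc^{2m-r-1}$, for either parity of $r$. Moreover $g_0=(1+o(1))\theta c^{-m}s$ and $dg_0/ds=(1+o(1))\theta c^{-m}$. Since $du\,dp=dX\,dp$, the integral in (11) is at least

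$$(1-\zeta-o(1))\int_{s_0/A}^{As_0}\min\{s/K,\ |\varphi'(s)|\}\,ds.$$

Over $(0,\infty)$, this integral equals $s_1^2/(2K)+\varphi(s_1)=R$. The omitted parts contribute $O(\rho/A)$. Letting $A\to\infty$ and $\zeta\to0$ proves Proposition 4. ∎

## Appendix C: Shallow vertices

We prove Lemma 7, and may assume that $\zeta$ is small. For the shallow vertices of an admissible set, the balls of radius $m-H_z$ in the core are pairwise disjoint.

**Reduction to two families.** Consider first the members $z$ with $H_z<1/\varepsilon$ that have no branch vertex within distance $0.55j_0$. Apart from $o(N)$ vertices on short cycles, their balls of radius $\lceil1/\varepsilon\rceil$ are disjoint paths. All vertices of these paths are at distance at least $0.55j_0-O(1/\varepsilon)$ from the branch vertices. Core vertices with this property have density $O(\varepsilon^2c_*^{1.1j_0})$. These members therefore have density $O(\varepsilon^3c_*^{1.1j_0})=o(\rho)$.

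Every other member with $H_z<1/\varepsilon$ can be moved to a branch vertex within distance $0.55j_0$, if we shrink its ball to radius $m-\lceil0.6j_0\rceil$. It thus suffices to bound the number of disjoint balls of radius $m-j_z$ in each of two families:

1. the vertices with $j_z=H_z\in[1/\varepsilon,\ j_0-A/\varepsilon)$, for which we put $y_z=(\zeta c^{j_0-j_z})^{-2\beta}$;
2. the branch vertices, with $j_z=\lceil0.6j_0\rceil$ and $y_z=(\zeta c^{j_0-j_z})^{-3\beta}$.

Summing over blocks of $\lceil1/\varepsilon\rceil$ heights gives $\sum y_z=O(\zeta^{-2\beta}c_*^{A/\varepsilon}\rho N)$ in the first family. In the second, $\sum y_z=O(\zeta^{-3\beta}c_*^{0.2j_0}\rho N)$. For large $A$ and $\varepsilon r$, both sums are at most $\zeta^2\rho N$.

We show that any $n\le\rho N$ given vertices of one family have disjoint balls with probability at most

$$e^{O(\zeta^2\rho N)}\prod_z(C_1y_z), \tag{14}$$

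with constants independent of $\zeta$. The expected number of such $n$-sets is then at most $e^{O(\zeta^2\rho N)}(eC_1\zeta^2\rho N/n)^n$. This tends to zero if $n$ is a large constant times $\zeta^2\rho N$, which proves the lemma.

**Exploration.** Put $\sigma=\zeta c^{j_0-m}=O(c^{-r/6})$, so that $\varepsilon^3\sigma^2\asymp\zeta^2\rho$, and put $J=\lceil\sigma^{-3/2}\rceil$. Explore the $n$ balls one after another, breadth first. An exploration is *stopped* once it has met $J$ branch vertices. It *fails* if it starts at, or reaches, a vertex visited by an earlier exploration. We end the procedure at the first failure. If the balls are disjoint, no failure occurs.

Altogether, at most $nJ=O(\zeta^{-2}\sigma^{1/2}\varepsilon^3N)$ branch vertices are visited. By Cauchy–Schwarz and (2), their total degree is at most $\eta\varepsilon M/2$, for some $\eta\asymp\zeta^{-1}\sigma^{1/4}$. A positive fraction of all half-edges therefore stays unpaired. Since degrees are at most $\ln N$ whp, the conditional probability that an exploration closes a cycle within itself tends to zero as $N\to\infty$.

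At each pairing, and for each $k\ge2$, the probability of finding a new vertex with at least $k$ further half-edges is at least $\mathbb P(\xi\ge k)-\eta\varepsilon$. Until it stops, fails or closes a cycle, an exploration thus dominates a branching process with offspring $\xi'\ge1$, where

$$\mathbb P(\xi'\ge k)=\big(\mathbb P(\xi\ge k)-\eta\varepsilon\big)_+\qquad(k\ge2).$$

We have $\mathbb E\xi'=c-O(\sqrt\eta\,\varepsilon)$ and $\mathbb P(\xi'=1)=c_*+\eta\varepsilon$, and $\sqrt\eta\,\varepsilon r=o(1)$. Let $Z'$ be the size of generation $m-j_z-\lceil1/\varepsilon\rceil$, starting from the $d_z$ half-edges of $z$. Lemma 3(ii) applies to $\xi'$. Using two or three independent ancestors, according to the family, gives

$$\mathbb Ee^{-\sigma Z'}=O(y_z).$$

Note also that $e^{-\Omega(\sigma J)}=o(y_z)$, because $y_z\ge c^{-O(r)}$.

Let $U$ count the unpaired half-edges on visited vertices. In the absence of failure, it does not decrease from one exploration to the next. Put $U^*=\varepsilon\sigma M$. We assign a factor $V$ to each exploration, with $V=0$ if it fails.

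* If $U<U^*$ at its start and it does not fail, put $V=e^{-\sigma\min(\Delta U,J)}$, where $\Delta U$ is the increase of $U$. All degrees are at least two, so the frontier never shrinks unless a cycle is closed. Hence $\Delta U\ge\min(Z',J)$, and $V$ has conditional mean $O(y_z)$.

* If $U\ge U^*$ at its start and it does not fail, put $V=1$. Each pairing now fails with probability at least $\varepsilon\sigma$. Only $O(\varepsilon M)$ half-edges lie on branch vertices, so stopping before failing has probability $e^{-\Omega(\sigma J)}$. An exploration that is completed without a cycle must survive at least $Z'/\varepsilon$ pairings in its last $\lceil1/\varepsilon\rceil$ generations. This has probability at most $\mathbb Ee^{-\sigma Z'}$. Again, $V$ has conditional mean $O(y_z)$.

Thus $\mathbb E\prod V\le\prod(C_1y_z)$. If the balls are disjoint, then $\prod V\ge e^{-\sigma(U^*+J)}=e^{-O(\zeta^2\rho N)}$. Markov's inequality gives (14). ∎
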